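\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Sch}{\mathrm{Sch}}
\newcommand{\Win}{\mathrm{Win}}
\newcommand{\Tower}{\textsc{Tower}}

\begin{document}

\title{Winning Criteria for Self-Avoiding Games: Finite Index, Virtually Free Groups and Undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study open games in which two players alternately extend a self-avoiding walk on the cosets of a fixed subgroup $H$ of a finitely generated free group $F$. The steps are arbitrary words of $F$, and a finite automaton says which steps are available. We ask when the winner can be computed from the automaton. For normal $H$, this is possible if and only if $F/H$ is virtually free. The problem is solvable in polynomial time for finite groups, \Tower-complete for infinite virtually free groups, and undecidable for every other finitely generated group. The corresponding characterization for the one-player snake problem is false, by a theorem of Bartholdi and Salo. For an arbitrary subgroup $H$, we show that the winner can be computed in elementary time if and only if $H$ has finite index.
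\end{abstract}

\section{Introduction}

In a Gale--Stewart game over a finite alphabet $\A$, two players take turns choosing letters, each seeing everything played so far. Player~1 wins if the resulting infinite word lies in a given set $W$. Suppose that $W$ is open, so that it consists of the words with a prefix in some set $Z$. Then one of the players has a winning strategy~\cite{GS}, but this theorem does not say which one.

Kraizberg~\cite{Kra} asked for a criterion that names the winner, and looked for it in the theory of free groups. He showed that if Player~1 wins, then the words formed by Player~2's moves in $Z$ generate a subgroup of finite index, and he considered how far such conditions extend to trees that are not full. He also moved the game to the Schreier graph of the trivial subgroup, where the players must write a reduced word.

A word is reduced exactly when its walk on that graph never returns to a vertex. In this form the rule makes sense on the Schreier graph of any subgroup $H$ of a free group $F$, and in particular on any finitely generated group. We study the resulting open games. The players move a token on the cosets of $H$, a finite automaton lists the words by which they may move it, and a player who cannot reach a new coset loses. Thus the subgroup is now fixed in advance, and we ask for which subgroups there is a criterion that decides all these games.

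\medskip

For normal subgroups we give a complete answer: an algorithm exists if and only if $F/H$ is virtually free (Theorem~\ref{thm:groups}). Nothing is assumed about the group beyond finite generation. For arbitrary subgroups we show that an algorithm with elementary running time exists if and only if the index is finite (Theorem~\ref{thm:index}). In both results a single move may be a word of length greater than one.

Muller and Schupp~\cite{MS} and Kuske and Lohrey~\cite{KL} proved that the monadic second-order theory of a Cayley graph is decidable exactly for virtually free groups. Ballier and Stein~\cite{BSt} conjectured the same for the domino problem. Such a characterization need not pass from the whole logic to a particular problem. The closest relative of our games is the \emph{snake problem}, which asks whether one player can build an infinite self-avoiding walk that obeys a given finite rule. It is decidable on virtually free groups~\cite{AB}. However, Bartholdi and Salo~\cite{BSa} constructed a group that is not virtually free on which it is also decidable, even when the steps are arbitrary group elements given in the input. Our result shows that no such group exists for two players.

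Our games are a form of generalized geography, which evaluates quantified Boolean formulas on finite graphs~\cite{Scha} and is solvable in linear time on finite graphs of bounded tree-width~\cite{Bod}. Gates and Kelvey~\cite{GK} studied versions without an automaton on finite groups. Games on particular infinite groups, without self-avoidance, appear in~\cite{HHNP}. Lehner and Lindorfer~\cite{LL} related virtual freeness to the formal language of self-avoiding walks.

The positive result does not follow directly from~\cite{MS}, because a position includes the whole set of visited cosets. We prove it by showing that a distant part of the graph can affect the game in only boundedly many ways. For the negative results we use the visited set as a memory. The automaton cannot read this memory, but one player can report its contents and the other can refute a false report.

\medskip

Section~\ref{sec:prelim} contains the definitions and the main statements. The criterion is proved in Section~\ref{sec:boards}. Section~\ref{sec:logic} collects what we need about tree-width and logic. The reports are introduced in Section~\ref{sec:local} and used in Section~\ref{sec:eval}, where the main theorems are proved. Section~\ref{sec:discussion} lists the cases that remain.

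\section{Preliminary Results for Self-Avoiding Games}\label{sec:prelim}

\subsection{Definitions and Main Results}

Let $F=F(S)$ be the free group on a finite nonempty set $S$, and let $F_{\le n}$ be the set of its elements of length at most $n$. For $H\le F$, the Schreier graph $X=\Sch(H)$ has the right cosets of $H$ as vertices, with an edge labeled $s$ from $x$ to $xs$ for each $s\in S$. We write $o$ for the coset $H$, $d$ for the distance in the underlying undirected graph, and $B_n$ for the ball of radius $n$ about $o$.

As in~\cite{Kra}, $T=\A^{<\N}$ is the tree of positions, and $[T_p]$ is the set of plays that begin with $p$.

\begin{definition}
A \emph{rule graph} $\Theta$ is a finite directed multigraph with a set $Q$ of states, an initial state, a nonempty set $\A$ of edges, and a label $\bar a\in F$ on each edge $a$. A position $\langle a_1,\dots,a_n\rangle$ is \emph{legal} if it is a path from the initial state and the cosets
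\[
o,\quad o\bar a_1,\quad \dots,\quad o\bar a_1\cdots\bar a_n
\]
are distinct. The illegal positions whose proper prefixes are all legal form a prefix code. Let $Z$ be the set of its words of even length. The \emph{self-avoiding game} is the open game
\[
\Gamma(H,\Theta)=\Bigl(T,\ \bigcup_{p\in Z}[T_p]\Bigr).
\]
\end{definition}

So Player~1 moves first, the first player to make an illegal move loses, and Player~2 wins if there is never an illegal move. Player~1 \emph{wins within $N$ moves} if she has a winning strategy under which all legal positions have length at most $N$. If she wins at all, she wins within some number of moves, by compactness (compare \cite[Lemma 2.6]{Kra}).

For a fixed subgroup $H$, let $\Win(H)$ be the following problem: given $\Theta$, with its labels written as words, decide whether Player~1 wins $\Gamma(H,\Theta)$.

A running time is \emph{elementary} if it is bounded by a tower of exponentials of fixed height. The class \Tower{} allows towers whose height is an elementary function of the input size. Hardness refers to reductions in elementary time, and a \Tower-hard problem has no elementary algorithm~\cite{Schm}.

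\begin{theorem}\label{thm:groups}
Let $H$ be a normal subgroup of $F$, and let $G=F/H$. The following are equivalent.
\begin{enumerate}
\item $G$ is virtually free, that is, it has a free subgroup of finite index.
\item $\Win(H)$ is decidable.
\item There is a computable function $N$ such that Player~1, whenever she wins $\Gamma(H,\Theta)$, wins within $N(\Theta)$ moves.
\end{enumerate}
The problem $\Win(H)$ is solvable in polynomial time if $G$ is finite, and is \Tower-complete if $G$ is infinite and virtually free. For all other $G$ it is undecidable even for labels of length at most $\ell_0$, where $\ell_0$ is an absolute constant.
\end{theorem}

\begin{theorem}\label{thm:index}
Let $H$ be any subgroup of $F$. If $[F:H]<\infty$, then $\Win(H)$ is solvable in polynomial time. If $[F:H]=\infty$, then $\Win(H)$ is \Tower-hard, and it is \Tower-complete if $H$ is also finitely generated. In particular, $\Win(H)$ has an elementary algorithm if and only if $H$ has finite index.
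\end{theorem}

\subsection{A Game Decided by the Index}

The simplest rule graph $\Theta_0$ has one state and one loop for each element of $S\cup S^{-1}$. For trivial $H$, its legal positions form the tree of reduced words used in \cite[Section 6]{Kra}. For finite $F/H$, the game is essentially the relator avoidance game of~\cite{GK}. In this example the index alone names the winner. The proof uses only classical matching arguments (compare \cite{FSU,CL}), and the result is not needed later.

\begin{proposition}
If $H$ is normal, then Player~1 wins $\Gamma(H,\Theta_0)$ if and only if $[F:H]$ is finite and even.
\end{proposition}

\begin{proof}
Regard $X$ as a simple graph. It is connected and vertex-transitive, of degree $\delta$, say. If $X$ is finite and has a perfect matching, Player~1 wins by always moving to the partner of the current vertex. If $X-o$ has a perfect matching, Player~2 can always move in the same way. A finite connected vertex-transitive graph has a matching that misses at most one vertex \cite[Theorem 3.5.1]{GR}, and this settles the finite case.

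Let $X$ be infinite. Choose a nonempty finite set $K$ with the fewest boundary edges and, subject to this, the fewest vertices. The number of boundary edges is submodular, so every translate of $K$ that meets $K$ equals $K$. Hence $K$ induces a regular graph, of degree $e<\delta$, and has at least $(e+1)(\delta-e)\ge\delta$ boundary edges. So every nonempty finite set has at least $\delta$ boundary edges.

Now let $Y$ be a finite set containing $o$. At most $\delta|Y|$ edges leave $Y$, and one of them enters an infinite component of $X-Y$. Thus $X-Y$ has at most $|Y|-1$ finite components. By Tutte's theorem for locally finite graphs~\cite{Tut}, $X-o$ has a perfect matching.
\end{proof}

\section{A Criterion via Finite Boards}\label{sec:boards}

Fix a rule graph $\Theta$ whose labels have length at most $\ell$, where $\ell\ge1$. After doubling $Q$, we may assume that the state determines whose turn it is.

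A \emph{board} is a finite set $I$ of sites, with a starting site and a map $I\times\A\to I\cup\{\bot\}$. We call the pairs $(x,a)$ \emph{arcs}. When the token is at $x$, the player to move chooses an edge $a$ leaving the current state, and loses if there is none. The token then arrives at the value of $(x,a)$. If this value is $\bot$, Player~2 wins. If it is a visited site, the player who moved loses. Otherwise the game continues.

The ball $B_n$ is a board: the arc $(x,a)$ has value $x\bar a$ if this coset lies in $B_n$, and $\bot$ otherwise.

\begin{lemma}\label{lem:ball}
Player~1 wins $\Gamma(H,\Theta)$ if and only if she wins on $B_n$ for some $n$. In that case she wins on every larger ball, and she wins $\Gamma(H,\Theta)$ within $|B_n|$ moves.
\end{lemma}

\begin{proof}
A winning strategy on $B_n$ is the same as a winning strategy in $\Gamma(H,\Theta)$ under which no legal position leaves $B_n$. A strategy that wins within $N$ moves has this property for $n=N\ell$.
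\end{proof}

Our aim is to bound $n$. To do so we cut boards in two.

\begin{definition}
A \emph{$t$-part} consists of a finite set $I$ of sites, a map $I\times\A\to I\cup\{\bot\}\cup\{1,\dots,t\}$ that takes each number at most once, and $t$ \emph{targets} in $I\cup\{\bot\}$. A \emph{context} is a $t$-part with a starting site. A $t$-part and a context are glued into a board by sending the arc numbered $j$ in either one to the $j$th target of the other. Two $t$-parts are \emph{equivalent} if they give the same winner in every context.
\end{definition}

Write $[t]=\{1,\dots,t\}$, and let $\mathcal P$ denote the power set. Let $\mathcal T_0$ have one element, and put
\[
\mathcal T_{s+1}=\mathcal P\bigl([t]\times Q\times\mathcal P([t]\times Q\times\mathcal T_s)\bigr).
\]
The next lemma is in the spirit of Bodlaender's algorithm~\cite{Bod}. Recording the sets of exits that a player can force is also the idea behind Walukiewicz's solution of pushdown games~\cite{Wal}.

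\begin{lemma}\label{lem:types}
There are at most $|\mathcal T_t|$ equivalence classes of $t$-parts.
\end{lemma}

\begin{proof}
For a $t$-part $I$ and a set $U\subseteq I$ of visited sites, we define $\tau_s(I,U)\in\mathcal T_s$ by induction on $s$. There is no choice for $s=0$. A triple $(i,q,\Omega)$ belongs to $\tau_{s+1}(I,U)$ if, when the token arrives at the $i$th target in state $q$ with $U$ already visited, Player~1 can force the following: either she wins before the token leaves $I$, or it leaves by an arc numbered $j$, into a state $q'$, with a visited set $U'$ such that
\[
(j,q',\tau_s(I,U'))\in\Omega .
\]

\emph{Claim.} Let $J$ be a context, and let $V\subseteq J$ be such that at most $s$ numbered arcs of $J$ start outside $V$. Suppose that the token arrives at a given element of $J\cup\{\bot\}$, in a given state, with $V\cup U$ already visited. Then the winner depends on $(I,U)$ only through $\tau_s(I,U)$.

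The token never again departs from a site of $V$. So for $s=0$ it cannot leave $J$, and the claim holds.

Assume the claim for $s$, and consider $s+1$. Until the token leaves $J$, the game does not involve $(I,U)$. Suppose that it leaves by the arc numbered $i$, into state $q$, when the visited sites of $J$ form the set $V'$. This arc starts in $V'\setminus V$, so at most $s$ numbered arcs start outside $V'$. By the induction hypothesis, there is a set $\Omega$, independent of $(I,U)$, with the following property: Player~1 wins after a return by the arc $j$, into state $q'$, with $U'$ visited, exactly when $(j,q',\tau_s(I,U'))\in\Omega$. Hence she wins from the moment the token leaves $J$ exactly when $(i,q,\Omega)\in\tau_{s+1}(I,U)$. Backward induction over the moves made before that moment proves the claim.

At the start of the game we may take $V=U=\emptyset$ and $s=t$. Therefore parts with the same value of $\tau_t(I,\emptyset)$ are equivalent.
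\end{proof}

A \emph{cone of level $m\ge1$} is a connected component $C$ of $X\setminus B_{m-1}$. Its \emph{frontier} is $C\cap B_m$. The graph $X$ is \emph{context-free} if there are finitely many cones up to isomorphisms that preserve labels and frontiers. Every Cayley graph of a finitely generated virtually free group is context-free~\cite{MS}. So is $\Sch(H)$ for finitely generated $H$, since it consists of a finite core and hanging branches of the Cayley tree of $F$.

\begin{theorem}\label{thm:criterion}
Suppose that $\Sch(H)$ is context-free. From $\Theta$ one can compute a number $M$ such that Player~1 wins $\Gamma(H,\Theta)$ if and only if she wins on $B_M$. Moreover, $\Win(H)$ belongs to \Tower.
\end{theorem}

\begin{proof}
Let $f\ge1$ bound the sizes of the frontiers, and put $t=|\A|\cdot f\cdot|F_{\le\ell}|$. Let $C$ be a cone of level $m$. A pair $(x,a)\in X\times\A$ \emph{enters} $C$ if $x\notin C$ and $x\bar a\in C$, and it \emph{leaves} $C$ if $x\in C$ and $x\bar a\notin C$. In both cases the path spelled by $\bar a$ meets the frontier, so there are at most $t$ pairs of each kind. Number each kind by distinct elements of $[t]$.

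The \emph{depth} of $x\in C$ is $d(o,x)-m$, which is also its distance from the frontier inside $C$. Let $C[n]$ be the following $t$-part. Its sites are the vertices of depth less than $n$. An arc that leaves $C$ takes its number as value, and any other arc $(x,a)$ takes the value $x\bar a$. The targets are the endpoints of the entering pairs. Vertices of depth at least $n$, and unused targets, are replaced by $\bot$.

Write $n\approx_C n'$ if $C[n]$ and $C[n']$ are equivalent. This relation does not depend on the numberings, and it has at most $|\mathcal T_t|$ classes by Lemma~\ref{lem:types}.

The relation $\approx_C$ depends only on the labeled graph induced on the $\ell$-neighborhood of $C$, with $C$ and its frontier distinguished. This graph is obtained from $C$ by adding at most $f|F_{\le\ell}|$ vertices, and edges that join them to each other or to the frontier. Since $X$ is context-free, the number of such graphs is at most some $c$, computable from $\ell$ in elementary time. Write $n\approx n'$ if $n\approx_C n'$ for every cone $C$. Then $\approx$ has at most
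\[
M=|\mathcal T_t|^{c}
\]
classes.

We claim that $n\approx n'$ implies $n+1\approx n'+1$. The sites of $C[n+1]$ are the frontier of $C$ and the sites of the parts $C'[n]$, where $C'$ runs over the finitely many cones of level $m+1$ inside $C$. Glue $C[n+1]$ to any context, and change the depth at which these cones $C'$ are cut from $n$ to $n'$, one cone at a time. At each change, all sites outside $C'$ form one context, to which first $C'[n]$ and then $C'[n']$ is glued. The winner is therefore unchanged, and the claim follows.

The same replacements, applied to the cones of level $1$, show that $B_n$ and $B_{n'}$ have the same winner when $n\approx n'$.

There are $i<j\le M$ with $i\approx j$. By the claim, $n\approx n-(j-i)$ for all $n\ge j$. So every $n$ is related to some $n'<M$, and the first assertion follows from Lemma~\ref{lem:ball}.

The ball $B_M$ can be built by unfolding the finitely many types of cones, and the game on it can be solved by backward induction. This takes time elementary in $M$ and the size of $\Theta$. Finally, $M$ is bounded by a tower whose height is elementary in the size of $\Theta$.
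\end{proof}

\section{Background on Tree-Width and Monadic Logic}\label{sec:logic}

A graph has \emph{tree-width} at most $w$ if there are vertex sets of size at most $w+1$, indexed by the nodes of a tree, such that each edge lies in one of the sets, and the sets containing any given vertex are indexed by a nonempty subtree. We say that $X$ has \emph{infinite tree-width} if its finite subgraphs have unbounded tree-width. By compactness~\cite{Tho}, this agrees with the definition applied to $X$ itself.

\begin{theorem}[Kuske and Lohrey~\cite{KL}]\label{thm:KL}
A Cayley graph of a finitely generated group that is not virtually free has infinite tree-width.
\end{theorem}

A graph has a grid as an \emph{induced minor} if it contains disjoint connected vertex sets, one for each grid point, such that two of the sets are joined by an edge exactly when their grid points are adjacent.

\begin{theorem}[Korhonen~\cite{Kor}]\label{thm:Kor}
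In a class of finite graphs of bounded degree and unbounded tree-width, every finite grid is an induced minor of some member.
\end{theorem}

\emph{Monadic second-order} (MSO) formulas about graphs have variables for vertices and for sets of vertices. Their atomic formulas express equality of vertices, adjacency and membership. Every such formula has an equivalent prenex form. The following is a form of Seese's grid argument~\cite{See}. We use induced minors so that the formula does not depend on the degree of the graph.

Fix a deterministic Turing machine $\mathcal M$, with a one-way infinite tape, for which halting on the unary input $n$ is undecidable.

\begin{lemma}\label{lem:formula}
There is an MSO formula $\chi(Y)$ with the following properties.
\begin{enumerate}
\item If a finite graph with $N$ vertices has a set $Y$ of size $n$ that satisfies $\chi$, then $\mathcal M$ halts on $n$ within $N$ steps.
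\item If $\mathcal M$ halts on $n$, then every finite graph with a sufficiently large square grid as an induced minor has such a set.
\end{enumerate}
\end{lemma}

\begin{proof}
The formula asks for nine disjoint sets, indexed by the colors in $(\mathbb Z/3)^2$. A \emph{block} is a connected component of one of these sets. For two adjacent blocks, the second is a \emph{right} neighbor of the first if its color is larger by $(1,0)$, and an \emph{upper} neighbor if its color is larger by $(0,1)$. Connectedness is expressible in MSO, so we may quantify over blocks and sets of blocks.

The formula requires both neighbor relations to be acyclic partial injections that together connect all blocks. It also requires that a block, any horizontal neighbor and any vertical neighbor of it can be completed to a square. For finitely many blocks, these conditions say that the blocks form a rectangular grid.

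Finally, it asks for a labeling of this grid by the space-time diagram of a halting run of $\mathcal M$ on a unary input. Each block carrying an input symbol in the bottom row must contain exactly one element of $Y$, and $Y$ must have no other elements. This gives the first property. For the second, take a subgrid of the size of the diagram, and color its connected sets by their coordinates modulo $3$.
\end{proof}

The formulas will be evaluated on sparse subsets of $X$. Let $D\ge1$. A finite set $P\subseteq X$ with at least two points is \emph{$D$-admissible} if its points are at pairwise distance at least $D$, and can be listed as $p_1=o,p_2,p_3,\dots$ with $d(p_i,p_{i+1})\le6D$. For any $P\subseteq X$, let $\Delta(P)$ be the graph on $P$ that joins distinct points at distance at most $2D$.

\begin{lemma}\label{lem:net}
Let $X$ be infinite, and fix $D$. The graphs $\Delta(P)$, for $D$-admissible $P$, have bounded degree and contain arbitrarily long induced paths. If $X$ has infinite tree-width, their tree-width is unbounded.
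\end{lemma}

\begin{proof}
The degrees are at most $|F_{\le2D}|$. Let $R$ be a maximal subset of $X$ that contains $o$ and has pairwise distances at least $D$. Choose $\pi\colon X\to R$ with $d(x,\pi(x))<D$. Adjacent vertices of $X$ have equal or adjacent images in $\Delta(R)$, and the fibers of $\pi$ have at most $|F_{\le D}|$ elements. So $\Delta(R)$ is connected, infinite and locally finite, and its geodesics give arbitrarily long induced paths.

If a finite set $K\subseteq X$ has an image of tree-width $w$, then taking preimages shows that $K$ induces a graph of tree-width less than $(w+1)|F_{\le D}|$. Hence $\Delta(R)$ has infinite tree-width if $X$ does.

Every finite subset of $R$ lies in a finite set $P\subseteq R$ such that $o\in P$, $|P|\ge2$ and $\Delta(P)$ is connected. By Sekanina's theorem~\cite{Sek}, the vertices of a finite connected graph can be listed, starting from any given vertex, so that consecutive ones are at distance at most $3$. Thus $P$ is $D$-admissible.
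\end{proof}

\section{Simulating a Local Game by a Self-Avoiding Game}\label{sec:local}

The rule graph sees neither the visited cosets nor the shape of $X$. In this section we show that the players can be made to supply both.

Suppose that the token is at $v$, and let $V$ be the set of visited cosets, including $v$. The \emph{$n$-view} is the pair $(\sim,U)$ defined on $F_{\le n}$ by
\[
z\sim z'\iff vz=vz',\qquad\qquad z\in U\iff vz\in V .
\]
An \emph{$n$-pattern} is any pair consisting of an equivalence relation on $F_{\le n}$ and a union of its classes.

\begin{definition}
A \emph{local game} $\Lambda$ of range $r$ has a finite set of states and an initial state. For each state $q$ and each $r$-pattern $(\sim,U)$, it has a set of \emph{allowed} pairs $(u,q')$, where $u\in F_{\le r}\setminus U$ and $q'$ is a state.

The token starts at $o$, and the players alternate, with Player~1 first. The player to move chooses a pair $(u,q')$ allowed by the current state and $r$-view. The token then moves by $u$, and the state becomes $q'$. A player with no allowed pair loses, and Player~2 wins infinite plays. The game is \emph{roomy} on $X$ if, in every reachable position, every ball of radius $r$ contains at least two unvisited vertices.
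\end{definition}

\begin{lemma}\label{lem:simulate}
From a local game $\Lambda$ of range $r$ one can construct, in elementary time and independently of $H$, a rule graph $\Theta$ with labels in $F_{\le6r}$ such that the following holds whenever $\Lambda$ is roomy on $\Sch(H)$. Player~1 wins $\Lambda$ if and only if she wins $\Gamma(H,\Theta)$. If she wins $\Gamma(H,\Theta)$ within $N$ moves, then she wins $\Lambda$ within $N$ moves.
\end{lemma}

\begin{proof}
A \emph{report} is a $3r$-pattern $\omega=(\sim,U)$ such that:
\begin{enumerate}
\item[(a)] at least two classes lie outside $U$;
\item[(b)] for every $z\in F_{\le2r}$ there is $w\in F_{\le r}$ with $zw\notin U$;
\item[(c)] for $z,z'\in F_{\le2r}$ and $w\in F_{\le r}$, we have $z\sim z'$ if and only if $zw\sim z'w$.
\end{enumerate}
The $3r$-view of a reachable position of $\Lambda$ is a report. Indeed, (a) and (b) hold because the game is roomy, and (c) holds because $F$ acts on $X$ by permutations.

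With each move, Player~1 will give a report on the position \emph{after} that move. If she moves by $u\in F_{\le r}$, the report also describes the position before the move, through the $r$-pattern $\omega^u=(\sim^u,U^u)$ given by
\[
z\sim^u z'\iff u^{-1}z\sim u^{-1}z',\qquad
z\in U^u\iff u^{-1}z\in U\ \text{ and }\ u^{-1}z\not\sim1 .
\]

\medskip\noindent\textbf{The rule graph.}
Its states are the states $q$ of $\Lambda$, the pairs $(q,\omega)$, a dead state with no outgoing edges, and auxiliary states for the challenges below. The initial state is that of $\Lambda$.

There is an edge labeled $u$ from $q$ to $(q',\omega)$ whenever $(u,q')$ is allowed by $q$ and $\omega^u$. These are the moves of Player~1. There is an edge labeled $u$ from $(q,\omega)$ to $q'$ whenever $(u,q')$ is allowed by $q$ and the restriction of $\omega$ to $F_{\le r}$. These are the \emph{ordinary} moves of Player~2.

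At $(q,\omega)$, with the token at $v$, Player~2 may instead begin one of two challenges.
\begin{enumerate}
\item[I.] He chooses $u\in U$, moves to $vu$, and enters the dead state.
\item[II.] He chooses $w,u\notin U$ with $w\not\sim u$, and moves to $vw$. Player~1 must then move to $vu$. Player~2 must then choose $u'\sim u$, move to $vu'$, and enter the dead state.
\end{enumerate}
The labels in II are $w$, $w^{-1}u$ and $u^{-1}u'$, so all labels lie in $F_{\le6r}$. The dead state is always entered by Player~2, who wins if he enters it by a legal move.

\medskip\noindent\textbf{True reports are safe.}
Suppose that $\omega$ is the actual $3r$-view. The move in I is then illegal. In II the first two moves are legal, and the third is not. So Player~2 loses every challenge. If Player~1 wins $\Lambda$, she therefore wins $\Gamma(H,\Theta)$ by following her strategy and reporting the actual view.

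\medskip\noindent\textbf{False reports lose.}
Suppose that the token and the visited set form a reachable position of $\Lambda$. Let Player~1 make a legal move to $v$ and give a report $\omega$ against which no challenge wins. We show that $\omega$ agrees with the actual view on $F_{\le2r}$.

Since I does not win, $vu$ is visited for every $u\in U$. The ball of radius $r$ about $v$ had two unvisited vertices before the move, so some $vw$ with $w\in F_{\le r}$ is still unvisited. It follows that $w\notin U$.

Since II does not win with this $w$, the vertex $vu$ is unvisited for every $u\notin U$ with $u\not\sim w$. By (a) there is such an element $u_0$. Using $u_0$ in place of $w$, we see that $vu$ is also unvisited for every $u\sim w$. Hence $U$ is correct.

Next, if $w,u\notin U$ and $w\not\sim u$, then $vw\ne vu$, since otherwise Player~1's move in II would be illegal. Suppose instead that $u\sim u'$ lie outside $U$. By (a), choose $w\notin U$ in another class. Then $vw$ differs from both $vu$ and $vu'$. If $vu\ne vu'$, all three moves in II would be legal, and Player~2 would win. So $vu=vu'$.

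Thus $\sim$ is correct on pairs outside $U$. It is also correct on pairs with exactly one member in $U$, since $U$ is correct and is a union of classes. Given $z,z'\in F_{\le2r}$, choose $w$ for $z$ as in (b). By (c),
\[
z\sim z'\iff zw\sim z'w\iff vzw=vz'w\iff vz=vz' ,
\]
as required.

\medskip

Now let Player~1 follow a winning strategy in $\Gamma(H,\Theta)$, and let Player~2 make only ordinary moves. By induction, each of her reports is correct on $F_{\le2r}$. Hence $\omega^u$ is the actual view before her move, her move is allowed in $\Lambda$, and the ordinary moves of Player~2 are exactly his moves in $\Lambda$. Her strategy thus wins $\Lambda$, move for move.
\end{proof}

\section{Evaluating Sentences on a Schreier Graph}\label{sec:eval}

We now let Player~1 lay out a graph $\Delta(P)$, after which the two players evaluate a sentence on it. No coset can be visited twice, so each point of $P$ is given a geodesic segment of its own. Information is stored in the length of the used part of this segment.

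\begin{proposition}\label{prop:evaluate}
Let $\psi$ be a prenex MSO sentence with $k\ge1$ quantifiers, and put
\[
\rho=4^{k+1},\qquad D=2\rho+2,\qquad r=13D .
\]
One can construct, in elementary time and independently of $H$, a local game of range $r$ with the following properties whenever $[F:H]=\infty$.
\begin{enumerate}
\item The game is roomy.
\item Player~1 wins if and only if $\psi$ holds in $\Delta(P)$ for some $D$-admissible $P$.
\item If she wins within $N$ moves, there is such a set $P$ with $|P|\le N$.
\end{enumerate}
If $\psi$ begins with a set quantifier $\exists Y$, the same holds, with the same $D$ and $r$, when this quantifier is restricted to sets of a given size $n$.
\end{proposition}

\begin{proof}
Let $\xi_1,\dots,\xi_k$ be the variables of $\psi$, in the order in which they are quantified.

\medskip\noindent\textbf{Cells.}
Since $X$ is infinite, connected and locally finite, a geodesic of length $\rho$ starts at each vertex $x$. Take the one whose label comes first in a fixed ordering of words, and call its vertices $x[0]=x,x[1],\dots,x[\rho]$. The \emph{cell} with \emph{anchor} $x$ and \emph{content} $c$ is the set
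\[
\{x\}\cup\{x[2],x[3],\dots,x[c+1]\}.
\]
The content will always have the form
\[
c=2+\sum_{i=1}^k\beta_i4^i,\qquad \beta_i\in\{0,1,2\},
\]
so that $2\le c<2\rho/3$. The numbers $\beta_i$ are determined by $c$, and we call them the \emph{digits} of the anchor.

The play is divided into \emph{visits}. At the end of each visit, the visited set will be a union of cells whose anchors are at pairwise distance at least $D$. The token will be at the last vertex of one of them, the \emph{current} cell. Different cells are neither intersecting nor adjacent, because $D=2\rho+2$. Hence the anchors are exactly the visited vertices with no other visited vertex at distance $1$. The current anchor is the only one within distance $\rho$ of the token.

It follows that the $r$-view at the end of a visit determines all anchors within distance $12D$ of the current anchor, together with their geodesics and digits. Here we use $12D+2\rho\le r$.

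\medskip\noindent\textbf{Visits and orders.}
A visit is a prescribed sequence of at least two moves, which the players carry out in turn. The first visit moves from $o$ to $o[2]$ and then to $o[3]$, creating a cell with anchor $o$.

The later visits are grouped into stages $0,1,\dots,k$. Player~1 \emph{directs} stage $0$. Stage $i\ge1$ is directed by Player~1 if $\xi_i$ is existential, and by Player~2 if it is universal.

Each of these visits is specified by an \emph{order} from the director of its stage. An order names a vertex $y$, by a word of length at most $12D$ read from the current anchor. It says whether the visit is the last of its stage, and in stages $i\ge1$ it also gives a digit $\beta\in\{1,2\}$. The director records the order in the state on his or her first turn of the preceding visit. This is possible because both players have a turn in every visit, and because the stage of the next visit is already known at that time.

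The order is checked when the preceding visit ends. If it is invalid, its author is declared the loser. The valid orders and their effects are as follows.
\begin{itemize}
\item In stage $0$, the vertex $y$ must be within distance $6D$ of the current anchor, and at distance at least $D$ from every anchor. The visit moves to $y$, $y[2]$ and $y[3]$. This creates a new cell whose digits are all $0$.
\item In stage $i\ge1$, the vertex $y$ must be an anchor whose $i$th digit is $0$. It may be the current anchor. If $\xi_i$ is a vertex variable, we also require that $\beta=2$ exactly when the visit is the last of the stage. The visit moves through the next $\beta4^i$ vertices of the geodesic of $y$. This sets the $i$th digit of $y$ to $\beta$.
\end{itemize}
All prescribed moves lead to unvisited vertices and have length at most $r$. When a winner is declared, the loser has no allowed move. If it is the winner's turn, the winner moves one step further along the current geodesic, into a state with no allowed moves.

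\medskip\noindent\textbf{The verdict.}
Let $P$ be the set of anchors at the end of stage $0$. We assign to $\xi_i$ the set of anchors whose $i$th digit is $2$, or the unique such anchor if $\xi_i$ is a vertex variable.

The state keeps a list of the true atomic formulas in two distinct variables. An equality or membership between $\xi_j$ and $\xi_i$, with $j<i$, holds exactly when some anchor has both digits equal to $2$. An adjacency holds exactly when these two digits equal $2$ at adjacent anchors of $\Delta(P)$. So it suffices to inspect $y$ and its neighbors at the end of each visit that gives $y$ the digit $2$. After stage $k$, Player~1 is declared the winner if the quantifier-free part of $\psi$ is true, and Player~2 otherwise.

The state needs to hold only this list, the turn, the stage, the current and next orders, and the remaining moves of the current visit. The rules depend only on the state and the $r$-view. For patterns on which the description makes no sense, we allow no move. This defines a local game of elementary size, which does not depend on $H$.

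\medskip\noindent\textbf{Verification.}
For an anchor $x$, the vertices $x[1]$ and $x[\rho]$ are never visited, since $c+2<\rho$ and the other cells are too far away. Consider any vertex $z$. If no vertex within distance $1$ of $z$ is visited, then $z$ and a neighbor of it are both unvisited. Otherwise $x[1]$ and $x[\rho]$ are within distance $\rho+1$ of $z$ for some anchor $x$. So the game is roomy.

Player~1 cannot win unless she ends stage $0$, and the sets $P$ that she can produce are exactly the $D$-admissible ones. Producing $P$ takes at least $|P|$ moves. Each later stage has at most $|P|$ visits, since no anchor can be used twice in it. It therefore ends either with a loss for its director or with a value for its variable.

The director can obtain any value. Indeed, let $p_1,p_2,\dots$ be the anchors in order of creation. In the cyclic order
\[
p_1,\ p_3,\ p_5,\ \dots,\ p_6,\ p_4,\ p_2,
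\]
consecutive anchors are at distance at most $12D$. The director follows this order, beginning with the current anchor. For a set variable the director goes around once, choosing the digits freely. For a vertex variable the director stops at the desired anchor.

Thus stages $1,\dots,k$ form the usual evaluation game of $\psi$ on $\Delta(P)$, which Player~1 wins exactly when $\psi$ is true. This proves the second and third properties.

For the last assertion, let the state also count the digits $2$ written in stage $1$, up to $n+1$. Player~1 is declared the loser if the count at the end of that stage is not $n$.
\end{proof}

We can now prove the main results.

\begin{proof}[Proof of Theorem~\ref{thm:index}]
If $[F:H]=m<\infty$, a position is described by the state, the current coset and the visited set. There are at most $|Q|m2^m$ such triples. As $m$ is fixed, backward induction takes polynomial time.

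Let $[F:H]=\infty$. It is \Tower-hard to decide whether a first-order sentence $\varphi$ holds in some nonempty finite binary word, viewed as a linear order with one unary predicate \cite{Sto,Schm}. From $\varphi$, form an MSO sentence $\psi$ about graphs. It asks for an induced path, an endpoint of the path and a subset of the path, such that the binary word read from that endpoint satisfies $\varphi$. The order along the path is expressible in MSO by means of connectedness.

If $\varphi$ has no model, then $\psi$ fails in every finite graph. If $\varphi$ has a model, then $\psi$ holds in every graph with a long enough induced path, and so in some admissible $\Delta(P)$ by Lemma~\ref{lem:net}. Proposition~\ref{prop:evaluate} and Lemma~\ref{lem:simulate} now give an elementary reduction to $\Win(H)$.

If $H$ is finitely generated, Theorem~\ref{thm:criterion} gives the matching upper bound.
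\end{proof}

The undecidability statement does not require normality.

\begin{theorem}\label{thm:undecidable}
There are an absolute constant $\ell_0$ and, for each $F$, a computable sequence of rule graphs $(\Theta_n)_{n\ge1}$ with labels of length at most $\ell_0$, such that the following holds for every $H\le F$ whose Schreier graph has infinite tree-width. Player~1 wins $\Gamma(H,\Theta_n)$ if and only if $\mathcal M$ halts on $n$. If she wins within $N$ moves, then $\mathcal M$ halts on $n$ within $N$ steps.
\end{theorem}

\begin{proof}
Put the formula $\chi$ of Lemma~\ref{lem:formula} in prenex form. Apply Proposition~\ref{prop:evaluate} to $\exists Y\,\chi(Y)$ with the restriction $|Y|=n$, and let $\Theta_n$ be the rule graph given by Lemma~\ref{lem:simulate}. The numbers $D$ and $r$ depend only on $\chi$, so we may take $\ell_0=6r$.

Suppose that Player~1 wins within $N$ moves. Then some graph $\Delta(P)$ with at most $N$ vertices has a set of size $n$ that satisfies $\chi$. By Lemma~\ref{lem:formula}, $\mathcal M$ halts on $n$ within $N$ steps.

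Conversely, suppose that $\mathcal M$ halts on $n$. By Lemma~\ref{lem:net} and Theorem~\ref{thm:Kor}, every grid is an induced minor of $\Delta(P)$ for some $D$-admissible $P$. By Lemma~\ref{lem:formula}, one of these graphs has a set of size $n$ that satisfies $\chi$. Hence Player~1 wins.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:groups}]
Suppose that $G$ is virtually free. Its Cayley graph is context-free, so $\Win(H)$ belongs to \Tower{} by Theorem~\ref{thm:criterion}. By Lemma~\ref{lem:ball}, the third condition holds with $N(\Theta)=|B_M|$. The polynomial algorithm for finite $G$, and the hardness for infinite $G$, come from Theorem~\ref{thm:index}.

Suppose that $G$ is not virtually free. By Theorems~\ref{thm:KL} and~\ref{thm:undecidable}, $\Win(H)$ is undecidable for labels of length at most $\ell_0$. If the third condition held, we could decide whether $\mathcal M$ halts on $n$ by running it for $N(\Theta_n)$ steps. So that condition fails as well.
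\end{proof}

\section{Further Discussion}\label{sec:discussion}

Our lower bounds use moves that jump over visited cosets. We have not shown that the problem is undecidable on every Cayley graph of a group that is not virtually free when all labels are single generators. The constant $\ell_0$ is the same for all groups and generating sets, and it is natural to ask whether it can be lowered to $1$.

Theorem~\ref{thm:index} does need long labels. If their length is bounded and $\Sch(H)$ is a fixed tree of reduced words, the game can be much easier. For instance, with trivial $H$ and labels in $S\cup S^{-1}$, the legality of a move depends only on the state and the previous letter, so the winner can be found in polynomial time.

We have also not classified the subgroups that are neither normal nor finitely generated. For them, Theorem~\ref{thm:criterion} gives a sufficient condition for decidability, and Theorem~\ref{thm:undecidable} gives a necessary one. The remaining case is that of Schreier graphs that have finite tree-width but are not context-free.

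\end{document}
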